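\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\def\bv{\mathbf{v}}
\def\bb{\mathbf{b}}
\def\bw{\mathbf{w}}
\def\bj{\mathbf{j}}
\def\R{\mathbb{R}}
\def\cE{\mathcal{E}}
\def\sL{\mathsf{L}}
\def\sM{\mathsf{M}}

\begin{document}
\begin{frontmatter}

\title{One-Bit Instantaneous Feedback for Convection-Cooling: Exponential Stabilization in a Fractional Mix-Norm, Uniformly in the Diffusivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Instantaneous control stirs a fluid so as to reduce a mix-norm of the current temperature. The usual feedback laws of this type stall at infinitely many states. We prove that a sampled relay version succeeds for every state. On each bounded Lipschitz domain in two or three dimensions we construct finitely many Lipschitz, incompressible, no-slip fields. They are applied in cyclic order, and the controller only chooses a sign. If $s>0$ and the displacement per step are small enough, the $(H^s)'$ norm of every mean-zero $L^2$ temperature decays exponentially, without loss of derivatives and with constants independent of the diffusivity $\kappa\ge0$. For each fixed bounded initial temperature, a suitably tuned relay with a stopping rule attains the globally optimal infinite-horizon cooling cost up to a factor that stays bounded as $\kappa\to0$. Exponential decay is also proved for an implicit instantaneous control. On the torus the decay results cover $0<s\le1$ with $s<d/2$. Finally, for $\kappa=0$ we show that no bounded continuous controller achieves such an estimate, that a positive bit rate is necessary, and that with walls and bounded strain $s$ cannot lie in $(1/2,1]$.
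\end{abstract}

\end{frontmatter}

\section{Introduction}

Diffusion alone needs a time of order $1/\kappa$ to homogenize the temperature of a fluid with diffusivity $\kappa$. Stirring can shorten this time considerably, but computing an optimal flow means solving a nonconvex problem over the whole time horizon. One would like to choose the flow from the present temperature alone and still be nearly optimal. We show that this is possible. Let $\Omega\subset\R^d$, $d=2,3$, be a bounded connected open set with Lipschitz boundary $\Gamma$, and consider
\begin{align}
&\frac{\partial T}{\partial t}=\kappa\Delta T-\bv\cdot\nabla T,\qquad \nabla\cdot\bv=0\quad\text{in }\Omega,\label{state}\\
&\kappa\frac{\partial T}{\partial n}\Big|_\Gamma=0,\qquad \bv|_\Gamma=0,\qquad T(0)=T_0.\label{BC}
\end{align}
The average of $T$ is conserved, so we take $T_0$ in the space $L^2_0$ of mean-zero functions in $L^2(\Omega)$. We write $\|\cdot\|$ for the $L^2$ norm and set $V=\{\bv\in H^1_0(\Omega)^d\colon\nabla\cdot\bv=0\}$. The infinite-horizon cooling problem with control weight $\gamma>0$ is to minimize
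\begin{align}
J(\bv)=\frac12\int_0^\infty\|T\|^2\,dt+\frac\gamma2\int_0^\infty\|\nabla\bv\|^2\,dt,\qquad \bv\in U_{\rm ad}=L^2(0,\infty;V).\tag{P}\label{P}
\end{align}

Hu, Liu and Wang \cite{HLW} studied the finite-horizon problem. By optimizing over a single time step of length $\tau$ they obtained the feedback law
\begin{align}
-\gamma\Delta\bv+\nabla p=\tau\,\eta\nabla T,\qquad \eta=(I-\kappa\tau\Delta)^{-1}T,\label{HLW}
\end{align}
which is a steepest descent for the mix-norm $\|T\|_{(H^1(\Omega))'}$. They proved well-posedness, and left open how the feedback enhances cooling, how this depends on $\kappa$, and whether it is close to optimal. Earlier, Lin, Thiffeault and Doering \cite{LTD} had proposed a normalized steepest descent of the $H^{-1}$ norm on the torus and observed exponential mixing numerically. Related strategies appear in \cite{CAG,HRZ}. To our knowledge, no exponential mixing rate has been proved for a law of this type. The difficulty is that the mix-norm has many critical points. For instance, if $T_0$ is a Neumann eigenfunction, then $\eta\nabla T$ is a gradient, \eqref{HLW} gives $\bv\equiv0$, and $J$ is of order $1/\kappa$.

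Much more is known about open-loop and random stirring. Yao and Zlato\v s \cite{YZ} mix any bounded datum on a square by a flow designed for it. The flows in \cite{EZ,ELM}, on cubes and tori, mix all data of positive regularity exponentially. On general Lipschitz domains, Hu \cite{Hu26} mixes compact families of data by switching between two no-slip fields, without a rate. Since transport is reversible, no fixed flow can contract a mix-norm on all of $L^2_0$. Such a contraction does hold \emph{in expectation} for random flows without boundaries. It was proved for the Kraichnan model by Coti Zelati, Drivas and Gvalani \cite{CDG}, and for a large class of flows on closed manifolds, in $H^{-s}$ with small $s$, by Bedrossian, Flynn and Punshon-Smith \cite{BFP}. Agresti, Cooperman and Flynn \cite{ACF} showed that it survives small diffusion. These three works are the closest to ours.

Our law keeps the force $\eta\nabla T$ of \eqref{HLW}, with $\eta=(-\Delta)^{-s}T$, but uses only one bit of it per step:
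\begin{align*}
\bv(t)=\frac h\tau\,\operatorname{sgn}\Big(\int_\Omega\eta(t_i)\nabla T(t_i)\cdot\bb_j\,dx\Big)\,\bb_j,\qquad t_i\le t<t_i+\tau .
\end{align*}
Here $\operatorname{sgn}0=1$, and $j$ runs cyclically through a finite list of Lipschitz no-slip fields constructed from $\Omega$. For sufficiently small $s$ and $h$, Theorem \ref{main} gives
\begin{align}
\|T(t)\|_{(H^s(\Omega))'}\le Ce^{-\mu t/\tau}\|T_0\|_{(H^s(\Omega))'}\qquad\text{for all } T_0\in L^2_0,\ \kappa\ge0,\ \tau>0.\label{goal}
\end{align}
Neither the law nor the constants depend on $\kappa$, and no optimization, prediction or randomness is involved. Theorem \ref{implicit} proves exponential decay for an instantaneous control that minimizes a one-step cost along the exact state equation, when the control weight is small. On the torus both results hold for $0<s\le1$ with $s<d/2$. This includes the $H^{-1/2}$ norm of \cite{MMP} and, for $d=3$, the $H^{-1}$ norm of \cite{LTD}. Theorem \ref{cost} shows that, for fixed bounded $T_0$ and small $\kappa$, the relay with a stopping rule solves \eqref{P} up to a factor independent of $\kappa$. We make no such claims for \eqref{HLW} itself. Indeed, at $\kappa=0$ no bounded continuous controller satisfies \eqref{goal}.

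The mechanism is of second order. We show that the second variations of the squared mix-norm along the fields $\bb_j$ have a uniformly negative sum, whatever the length scales of the temperature and however close to the wall it concentrates. The choice of sign makes each first order term nonpositive, and a complete cycle collects this negative sum.

Section \ref{sec2} states the second order inequality. Section \ref{sec3} defines the two feedback laws, proves their decay estimates and compares the cost with the optimum. Section \ref{sec4} contains three examples that limit what any controller can do. The proofs of the second order inequalities are in the Appendix.

Below, $(f,g)=\int fg\,dx$, without complex conjugation, and $\sM$ is the Hardy--Littlewood maximal operator. Functions on $\Omega$ are extended by zero. The constants $C,c>0$ never depend on $\kappa$, $\tau$, $\gamma$ or the temperature.

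\section{Second Order Conditions for the Mix-Norm}\label{sec2}

Let $\Lambda=(-\Delta)^{1/2}$ on $\R^d$. For $0<s<1$ and $T\in L^2_0$ put
\begin{align*}
E(T)=\|T\|_{-s}^2=\|\Lambda^{-s}T\|_{L^2(\R^d)}^2=\iint k_s(x-y)T(x)T(y)\,dx\,dy,\qquad k_s(x)=c_{d,s}|x|^{2s-d}.
\end{align*}
Since $\Omega$ is bounded and Lipschitz, $\|\cdot\|_{-s}$ is equivalent to the norm of $(H^s(\Omega))'$, and $H^s(\Omega)=[L^2(\Omega),H^1(\Omega)]_s$.

\subsection{Variations of the Mix-Norm}

Let $\delta(x)=\operatorname{dist}(x,\Gamma)$. Denote by $\mathcal W$ the space of vector fields that are smooth in $\Omega$ and satisfy $|\nabla^n\bb|\le C_n\delta^{1-n}$ for all $n\ge0$. Their zero extensions are Lipschitz on $\R^d$, and $\bb\cdot\nabla\mathbf c\in\mathcal W$ whenever $\bb,\mathbf c\in\mathcal W$. A \emph{stirring field} is a divergence free $\bb\in\mathcal W$ with $|\nabla\bb|\le1$. In particular it belongs to $V$.

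Given stirring fields $\bb_1,\dots,\bb_m$ with flows $\Phi_j^t$, set
\[
U_j(t)T=T\circ\Phi_j^{-t},\qquad B_j=\bb_j\cdot\nabla,\qquad \mathbf B_j=\bb_j(x)\cdot\nabla_x+\bb_j(y)\cdot\nabla_y .
\]
For a word $\bj=j_1\cdots j_n$ let $\mathbf B_\bj=\mathbf B_{j_1}\cdots\mathbf B_{j_n}$. By induction, $\mathbf B_\bj[\psi(x-y)]$ is a finite sum of terms
\begin{align}
\nabla^p\psi(x-y)\big[\mathbf c_1(x)-\mathbf c_1(y),\dots,\mathbf c_p(x)-\mathbf c_p(y)\big],\qquad p\le n,\quad \mathbf c_l\in\mathcal W,\label{terms}
\end{align}
where the $\mathbf c_l$ do not depend on $\psi$. Thus $|\mathbf B_\bj[k_s(x-y)]|\le Ck_s(x-y)$, and we may define
\[
E_\bj(T)=\iint\mathbf B_\bj[k_s(x-y)]\,T(x)T(y)\,dx\,dy .
\]
The empty word gives $E$. A change of variables and dominated convergence yield
\begin{align}
\frac d{dt}E_\bj(U_j(t)T)=E_{j\bj}(U_j(t)T).\label{chain}
\end{align}
So $E_j$ and $E_{jj}$ are the first and second variations of $E$ along $\bb_j$. For smooth $T$ one has $E_j(T)=-2(\eta\nabla T,\bb_j)$ with $\eta=\Lambda^{-2s}T$.

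\begin{lemma}\label{bounded}
There is $s_1\in(0,1/4]$ such that, for any stirring fields and any word $\bj$,
\begin{align}
|E_\bj(T)|\le C_\bj E(T),\qquad T\in L^2_0,\quad 0<s\le s_1.\label{bdd}
\end{align}
\end{lemma}

\begin{proof}
We prove a version with a complex exponent, which is needed in the Appendix. Fix a nonzero radial $\psi\in C_c^\infty(\{|x|<1\})$ with mean zero and with Fourier multiplier $\widehat\psi(|k|)\ge0$. Put $\psi_r=r^{-d}\psi(\cdot/r)$ and $c(z)=\int_0^\infty r^{2z}\widehat\psi(r)\,dr/r$. Then
\begin{align}
\int_0^\infty r^{2z}\widehat\psi(r|k|)\frac{dr}r=c(z)|k|^{-2z}.\label{calderon}
\end{align}
Since $c(0)>0$, we can choose $s_1\le1/4$ with $c(z)\ne0$ for $|z|\le s_1$. Let $\Psi_r$ be the operator on $L^2(\R^d)$ with kernel $\mathbf B_\bj[\psi_r(x-y)]$, and set
\[
Q_\bj(z;u)=\frac1{c(z)}\int_0^\infty r^{2z}(u,\Psi_ru)\frac{dr}r .
\]
By \eqref{calderon} and Fubini's theorem, $Q_\bj(s;T)=E_\bj(T)$. It therefore suffices to show that
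\begin{align}
|Q_\bj(z;u)|\le C_\bj\|\Lambda^{-z}u\|^2\qquad\text{if }|z|\le s_1\text{ and }u,\ \Lambda^{-z}u\in L^2(\R^d).\label{complex}
\end{align}

By \eqref{terms}, the kernel of $\Psi_r$ is symmetric, supported in $|x-y|\le r$, bounded by $Cr^{-d}$, and Lipschitz with constant $Cr^{-d-1}$. Its integral in $y$ vanishes: this is true for $\psi_r(x-y)$, and each $\mathbf B_j$ preserves the property because $\nabla\cdot\bb_j=0$. Consequently
\[
\|\Psi_ru\|\le C\|u\|,\qquad\|\Psi_ru\|\le Cr\|\nabla u\|,\qquad\|\nabla\Psi_ru\|\le Cr^{-1}\|u\|.
\]
Let $u_n$, $n\in\mathbb Z$, be the part of $u$ with frequencies $2^n\le|k|<2^{n+1}$, and let $e_n=\min\{2^nr,(2^nr)^{-1}\}$. These bounds and symmetry give $\|\Psi_ru_n\|\le Ce_n\|u_n\|$, and hence $|(u_n,\Psi_ru_l)|\le C(e_ne_l)^{1/2}\|u_n\|\|u_l\|$. With $f=\Lambda^{-z}u$ we obtain
\[
|r^{2z}(u,\Psi_ru)|\le C\Big(\sum_ne_n^{1/2}(2^nr)^{\operatorname{Re}z}\|f_n\|\Big)^2\le C\sum_ne_n^{1/4}\|f_n\|^2 .
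\]
Integration against $dr/r$ proves \eqref{complex}.
\end{proof}

\subsection{A Uniform Second Order Inequality}

The next theorem is the basis of both feedback designs. It implies that every nonzero critical point of the mix-norm has a direction of strict decrease, with a bound independent of scale.

\begin{thm}\label{saddle}
There exist stirring fields $\bb_1,\dots,\bb_m$ and constants $c_0>0$ and $s_0\in(0,s_1]$, depending only on $\Omega$, such that
\begin{align}
\sum_{j=1}^mE_{jj}(T)\le-c_0s\,E(T),\qquad T\in L^2_0,\quad0<s\le s_0.\label{trace}
\end{align}
\end{thm}

Without walls the exponent need not be small. On $\mathbb T^d=(\R/2\pi\mathbb Z)^d$ we take $E(T)=\sum_{k\ne0}|k|^{-2s}|\widehat T_k|^2$ and define $E_\bj$ by \eqref{chain}.

\begin{thm}\label{torus}
Let $\Omega=\mathbb T^d$, $0<s\le1$ and $s<d/2$. There are finitely many divergence free trigonometric fields with $|\nabla\bb_j|\le1$ for which the inequalities \eqref{bdd} and \eqref{trace} hold at this value of $s$, with constants depending on $s$.
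\end{thm}

Both theorems are proved in the Appendix. From now on we fix these fields and an exponent $s$ for which one of the two theorems applies. Constants may depend on these choices.

\section{Sampled Feedback Laws Based on Instantaneous Control}\label{sec3}

Let $\tau>0$, $t_i=i\tau$, $T^i=T(t_i)$ and $\nu=\kappa\tau$. Both laws compute a velocity from $T^i$ and hold it on $[t_i,t_{i+1})$. This is the usual meaning of a discontinuous feedback (cf.~\cite{CLSS}). For a steady field $\bv$, let $S_\bv(t)$ be the solution operator of \eqref{state}--\eqref{BC}.

\subsection{Explicit Approach: A Relay Law}

Fix $0<h\le1$ and let $j(i)\in\{1,\dots,m\}$ be congruent to $i+1$ modulo $m$. The relay law is
\begin{align}
\bv(t)=\sigma_i\,\frac h\tau\,\bb_{j(i)}\quad\text{on }[t_i,t_{i+1}),\qquad
\sigma_i=\begin{cases}+1,&E_{j(i)}(T^i)\le0,\\-1,&E_{j(i)}(T^i)>0.\end{cases}\label{relay}
\end{align}
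It satisfies $|\nabla\bv|\le h/\tau$. Note that the field is applied at full strength even when the first variation vanishes. On each interval the state equation is linear with a Lipschitz velocity. Hence the closed-loop system has a unique solution in $C([0,\infty);L^2_0)$ for every $\kappa\ge0$.

\subsection{Implicit Approach}

Let $\kappa>0$. For a weight $A>0$, combine the mix-norm and the variance into
\[
\cE(T)=E(T)+A\nu^s\|T\|^2 .
\]
The implicit law applies on $[t_i,t_{i+1})$ any global minimizer $\bv^{i+1}\in V$ of
\begin{align}
J^{i+1}(\bv)=\frac12\,\cE\big(S_\bv(\tau)T^i\big)+\frac\gamma2\,\cE(T^i)\,\|\nabla\bv\|^2,\label{Pi}
\end{align}
with $\bv^{i+1}=0$ if $T^i=0$. This differs from the one-step problem in \cite{HLW} in three ways: the state equation is not discretized, the mix-norm is included, and the penalty scales with the state. The fields $\bb_j$ do not enter its definition.

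A minimizer exists. Indeed, if $\bv_n\rightharpoonup\bv$ in $V$, then $\bv_n\to\bv$ in $L^4$, and the energy estimate gives
\[
\|S_{\bv_n}(\tau)T^i-S_\bv(\tau)T^i\|^2\le\kappa^{-1}\|\bv_n-\bv\|_{L^4}^2\int_0^\tau\|S_\bv(t)T^i\|_{L^4}^2\,dt\to0 .
\]
So $J^{i+1}$ is weakly lower semicontinuous, and it is coercive when $T^i\neq0$.

\subsection{Asymptotic Behavior of the Closed-Loop Systems}

We first show that the error caused by diffusion during one step is controlled by the variance dissipated in that step.

\begin{lemma}\label{step}
Let $\kappa\ge0$, $0<h\le1$, $T\in L^2_0$ and $\bv=\sigma(h/\tau)\bb_j$, where $\sigma=\pm1$ and $\sigma E_j(T)\le0$. Put $T^+=S_\bv(\tau)T$ and $D=\|T\|^2-\|T^+\|^2$. Then
\begin{align}
&\sup_{0\le t\le\tau}E(S_\bv(t)T)+\nu^s\|T^+\|^2\le CE(T),\label{smooth}\\
&E(T^+)\le E(T)+\tfrac12h^2E_{jj}(T)+Ch^3E(T)+C_h\nu^sD,\label{taylor}\\
&|E_{ll}(T^+)-E_{ll}(T)|\le ChE(T)+C_h\nu^sD,\qquad 1\le l\le m,\label{drift}
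\end{align}
where only $C_h$ depends on $h$.
\end{lemma}

\begin{proof}
Let $\Phi^t$ be the flow of $\bv$. For $|t|\le\tau$ it preserves volume and has Lipschitz constant at most $e$. The adjoint of $S_\bv(t)$ is $S_{-\bv}(t)$. For $\phi\in H^1(\Omega)$, the function $\theta(t)=(S_{-\bv}(t)\phi)\circ\Phi^{-t}$ solves
\[
(\partial_t\theta,w)+\kappa(a\nabla\theta,\nabla w)=0,\qquad w\in H^1(\Omega),
\]
where $a=((\nabla\Phi^{-t})^{\top}\nabla\Phi^{-t})^{-1}$ satisfies $cI\le a\le CI$ and $|\partial_ta|\le C/\tau$. Set $g=(a\nabla\theta,\nabla\theta)$. Testing a Galerkin approximation with $\partial_t\theta$ and with $\theta$ gives $g'\le Cg/\tau$ and $2\kappa\int_0^\tau g\,dt\le\|\phi\|^2$. Therefore
\[
\|\nabla S_{-\bv}(t)\phi\|\le C\|\nabla\phi\|\quad(0\le t\le\tau),\qquad\nu\|\nabla S_{-\bv}(\tau)\phi\|^2\le C\|\phi\|^2 .
\]
By interpolation, $S_{-\bv}(t)$ is uniformly bounded on $H^s(\Omega)$. Using also Poincar\'e's inequality, we get $\nu^{s/2}\|S_{-\bv}(\tau)\phi\|_{H^s}\le C\|\phi\|$ for $\phi\in L^2_0$. Duality gives \eqref{smooth}. In particular,
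\begin{align}
\nu^s\|T\|^2\le CE(T)+\nu^sD.\label{observe}
\end{align}

Next let $R=T^+-U_j(\sigma h)T$, which vanishes if $\kappa=0$. For $\kappa>0$, test the state equation with $\phi\circ\Phi^{\tau-t}$ to obtain
\[
(R,\phi)=-\kappa\int_0^\tau\big(\nabla S_\bv(t)T,\nabla(\phi\circ\Phi^{\tau-t})\big)\,dt .
\]
Since $D=2\kappa\int_0^\tau\|\nabla S_\bv(t)T\|^2dt$, this implies $\|R\|_{(H^1)'}^2\le C\nu D$. Also $\|R\|\le2\|T\|$. Interpolation, \eqref{observe} and Young's inequality now yield
\[
E(R)\le C(\nu^sD)^s(\nu^s\|T\|^2)^{1-s}\le h^6E(T)+C_h\nu^sD .
\]

By \eqref{chain}, \eqref{bdd} and Gr\"onwall's inequality, $E(U_j(t)T)\le CE(T)$ for $|t|\le1$. Polarizing \eqref{bdd} and using \eqref{smooth}, we find for words of length at most two that
\[
|E_\bj(T^+)-E_\bj(U_j(\sigma h)T)|\le C\sqrt{E(R)E(T)}\le Ch^3E(T)+C_h\nu^sD .
\]
Finally, Taylor's formula with \eqref{chain} and \eqref{bdd} gives
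\begin{align*}
&E(U_j(\sigma h)T)\le E(T)+\sigma hE_j(T)+\tfrac12h^2E_{jj}(T)+Ch^3E(T),\\
&|E_{ll}(U_j(\sigma h)T)-E_{ll}(T)|\le ChE(T).
\end{align*}
As $\sigma E_j(T)\le0$, the last three estimates prove \eqref{taylor} and \eqref{drift}.
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
Assume that $\Omega$ is a bounded Lipschitz domain and $0<s\le s_0$, or that $\Omega=\mathbb T^d$, $0<s\le1$ and $s<d/2$. Let the fields be those of Theorem \ref{saddle} or \ref{torus}, respectively. There is $h_0>0$ such that for each $0<h\le h_0$ there are $C,\mu>0$ with the following property. For all $\kappa\ge0$, $\tau>0$ and $T_0\in L^2_0$, the solution of \eqref{state}--\eqref{BC} under the relay law \eqref{relay} satisfies
\begin{align}
\|T(t)\|_{-s}\le Ce^{-\mu t/\tau}\|T_0\|_{-s},\qquad t\ge0,\label{decay}
\end{align}
and, if $\kappa>0$,
\begin{align}
\|T(t)\|\le C(\kappa\tau)^{-s/2}e^{-\mu t/\tau}\|T_0\|_{-s},\qquad t\ge\tau.\label{cooling}
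\end{align}
\end{thm}

\begin{proof}
Consider the $m$ steps starting at any $t_i$. They use each field exactly once. Put $W=\nu^s(\|T^i\|^2-\|T^{i+m}\|^2)$. By \eqref{smooth} and \eqref{drift}, for $0\le n\le m$ and every $l$,
\[
E(T^{i+n})\le CE(T^i),\qquad E_{ll}(T^{i+n})\le E_{ll}(T^i)+ChE(T^i)+C_hW .
\]
Add \eqref{taylor} over the $m$ steps and apply \eqref{trace}. If $h_0$ is small enough, then
\begin{align*}
E(T^{i+m})&\le E(T^i)+\frac{h^2}2\sum_{j=1}^mE_{jj}(T^i)+Ch^3E(T^i)+C_hW\le\Big(1-\frac{c_0sh^2}4\Big)E(T^i)+C_hW .
\end{align*}
Take $A=C_h+1$ in the definition of $\cE$. We obtain
\[
\cE(T^{i+m})\le\cE(T^i)-\frac{c_0sh^2}4E(T^i)-W .
\]
On the other hand, \eqref{observe} gives $\cE(T^i)\le CA(E(T^i)+W)$. Hence $\cE(T^{i+m})\le(1-\vartheta)\cE(T^i)$ with $\vartheta\in(0,1)$ independent of $\kappa$, $\tau$ and $T_0$. Since $\cE(T^1)\le CAE(T_0)$ by \eqref{smooth}, both estimates follow at the times $t_i$ with $i\ge1$. At the remaining times we use \eqref{smooth} and the fact that $\|T(t)\|$ is nonincreasing.
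\end{proof}

\begin{remark}
By \eqref{cooling}, the variance of every temperature is halved within a time $C\tau\log(2+1/(\kappa\tau))$. The rate in \eqref{decay} is a fixed multiple of the strain bound $L=h/\tau$. This order cannot be improved: for $\kappa=0$, every control with $|\nabla\bv|\le L$ has an $e^{Lt}$-bi-Lipschitz flow, and so $\|T(t)\|_{-s}\ge ce^{-Lt}\|T_0\|_{-s}$.
\end{remark}

\begin{thm}\label{implicit}
Let $\Omega$ and $s$ be as in Theorem \ref{main}. There are $A,\gamma_0>0$ and $\vartheta\in(0,1)$ such that, for all $\kappa,\tau>0$, $0<\gamma\le\gamma_0\tau^2$ and $T_0\in L^2_0$, every sequence of minimizers of \eqref{Pi} satisfies
\[
\cE(T^i)\le(1-\vartheta)^i\,\cE(T_0),\qquad\|\nabla\bv^{i+1}\|\le\gamma^{-1/2},\qquad i\ge0 .
\]
\end{thm}

\begin{proof}
We may assume $T^i\ne0$. By \eqref{trace}, some $j$ satisfies $E_{jj}(T^i)\le-c_0sE(T^i)/m$. Let $\bv$, $T^+$ and $D$ be as in Lemma \ref{step} for this $j$ and $T=T^i$. Fix $h$ so small that \eqref{taylor} gives
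\[
E(T^+)\le\Big(1-\frac{c_0sh^2}{4m}\Big)E(T^i)+C_h\nu^sD .
\]
With $A=C_h+1$ and \eqref{observe}, we conclude as before that $\cE(T^+)\le(1-2\vartheta)\cE(T^i)$ for some $\vartheta>0$. Moreover $\gamma\|\nabla\bv\|^2\le\gamma_0h^2|\Omega|\le\vartheta$ if $\gamma_0$ is small. Comparing the minimizer with $\bv$ gives
\[
\cE(T^{i+1})+\gamma\,\cE(T^i)\|\nabla\bv^{i+1}\|^2\le(1-\vartheta)\cE(T^i),
\]
which proves both assertions.
\end{proof}

\subsection{Comparison with the Optimal Control}

For $\kappa>0$, $T_0\in L^\infty(\Omega)$ and $\bv\in U_{\rm ad}$, the state equation has a unique bounded weak solution, and it satisfies the energy identity (cf.~\cite{BM,HLW}). We compare the relay with all such controls, including those designed with knowledge of the whole future.

\begin{thm}\label{cost}
Let $\Omega$ be a bounded Lipschitz domain, and fix $s$ and $h$ as in Theorem \ref{main}. Let $\gamma>0$ and $0\ne T_0\in L^2_0\cap L^\infty(\Omega)$. Denote by $\bv^{\rm fb}$ the relay control with $\tau=\sqrt\gamma/\|T_0\|$, switched off at the first $t_i$ with $\|T^i\|^2\le\kappa\|T_0\|^2$. Then, for $0<\kappa\le\kappa_0(T_0,\gamma)$,
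\begin{align}
c\sqrt\gamma\,\frac{\|T_0\|_{L^1}^2}{\|T_0\|}\,|\log\kappa|\le\inf_{\bv\in U_{\rm ad}}J(\bv)\le J(\bv^{\rm fb})\le C\sqrt\gamma\,\|T_0\|\,|\log\kappa| .\label{sandwich}
\end{align}
In particular, $J(\bv^{\rm fb})\le C(\|T_0\|/\|T_0\|_{L^1})^2\inf J$.
\end{thm}

\begin{proof}
By \eqref{cooling}, for small $\kappa$ the control is switched off before the time $C\tau|\log\kappa|$. Until then the running cost is at most $\|T_0\|^2+\gamma|\Omega|/\tau^2\le C\|T_0\|^2$. Afterwards $\|T\|^2$ decays at a rate at least $c\kappa$ from a value at most $\kappa\|T_0\|^2$, which adds at most $C\|T_0\|^2$. This proves the upper bound.

For the lower bound we follow the transport-distance method of Brenier, Otto and Seis \cite{BOS,Seis}. Let $\bv\in U_{\rm ad}$, $\varepsilon=\kappa^{1/4}$ and $\omega(x)=\log(1+|x|/\varepsilon)$. Set
\[
K(t)=\max\{(T(t),\phi)\colon|\phi(x)-\phi(y)|\le\omega(x-y)\text{ for all }x,y\in\R^d\}.
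\]
Admissible functions satisfy $|\nabla\phi|\le1/\varepsilon$, so $K$ is locally absolutely continuous. If $\phi$ is a maximizer at time $t$, then $t'\mapsto K(t')-(T(t'),\phi)$ has a minimum at $t$. Thus, at each differentiability point of $K$ that is also a Lebesgue point of $t\mapsto\bv T-\kappa\nabla T\in L^1(\Omega)$,
\[
K'(t)=(\bv T-\kappa\nabla T,\nabla\phi).
\]

By Kantorovich duality there is a coupling $\pi$ of the positive and negative parts of $T(t)$ with $\phi(x)-\phi(y)=\omega(x-y)$ for $\pi$-a.e.\ $(x,y)$. Its marginals are absolutely continuous and mutually singular. Hence $x\ne y$ and $\nabla\phi(x)=\nabla\phi(y)=\nabla\omega(x-y)$ for $\pi$-a.e.\ $(x,y)$. We have $|\nabla\omega(x)|\le1/|x|$, and outside a null set
\[
|\bv(x)-\bv(y)|\le C|x-y|\big(\sM|\nabla\bv|(x)+\sM|\nabla\bv|(y)\big).
\]
Therefore $|(\bv T,\nabla\phi)|=|\int\nabla\omega(x-y)\cdot(\bv(x)-\bv(y))\,d\pi|\le C\|T\|\|\nabla\bv\|$, and
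\begin{align}
|K'(t)|\le C\|T_0\|\|\nabla\bv\|+C\kappa\varepsilon^{-1}\|\nabla T\|.\label{Kprime}
\end{align}

Let $t_*$ be the first time at which $\|T\|_{L^1}=\frac12\|T_0\|_{L^1}$. If $t_*\ge\kappa^{-1/2}$, then $J(\bv)\ge c\kappa^{-1/2}\|T_0\|_{L^1}^2$, which suffices for small $\kappa$. Suppose instead that $t_*<\kappa^{-1/2}$. Fix a Lipschitz function $0\le\phi_0\le1$ with $(T_0,\phi_0)\ge\frac38\|T_0\|_{L^1}$. By concavity of the logarithm, $\phi_0\log(1+1/(\varepsilon\operatorname{Lip}\phi_0))$ is admissible. Also $K(t)\le\frac12\|T(t)\|_{L^1}\log(1+\operatorname{diam}\Omega/\varepsilon)$. It follows that
\[
K(0)-K(t_*)\ge\big(\tfrac18-o(1)\big)\|T_0\|_{L^1}|\log\varepsilon|\qquad\text{as }\kappa\to0,
\]
uniformly in $\bv$. By the energy identity, the integral over $(0,t_*)$ of the last term in \eqref{Kprime} is at most $C\varepsilon^{-1}\sqrt{\kappa t_*}\,\|T_0\|\le C\|T_0\|$. Hence $\int_0^{t_*}\|\nabla\bv\|\,dt\ge c|\log\kappa|\,\|T_0\|_{L^1}/\|T_0\|$ for small $\kappa$. Since
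\[
J(\bv)\ge\sqrt\gamma\int_0^{t_*}\|T\|\|\nabla\bv\|\,dt\ge c\sqrt\gamma\,\|T_0\|_{L^1}\int_0^{t_*}\|\nabla\bv\|\,dt,
\]
the lower bound in \eqref{sandwich} follows.
\end{proof}

\section{Examples}\label{sec4}

The relay is discontinuous, takes measurements at a constant rate, and uses a fractional norm. The following examples show that none of these features can be removed if \eqref{decay} is to hold with bounded strain in a domain with walls. Throughout, $\kappa=0$, $t_f>0$, and $\Sigma$ is the unit sphere of $L^2_0$. For $\bv\in L^2(0,t_f;V)$, the transport equation has a unique solution in $L^\infty(0,t_f;L^2)$, forward or backward in time, and it conserves the $L^2$ norm \cite{DL}. By a \emph{controller} we mean any map $\mathcal F\colon\Sigma\to L^2(0,t_f;V)$ assigning a velocity to the initial temperature. This covers open-loop controls as well as static, time-varying and dynamic feedback.

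\subsection{Example 1: Continuous controllers}

\emph{If $\mathcal F$ is bounded and continuous, then for every $\phi\in\Sigma$ there is $T_0\in\Sigma$ whose controlled solution satisfies $T(t_f)=\phi$.} In particular, \eqref{decay} fails once $t_f$ is large.

To see this, let $G(\bv)\in\Sigma$ be the initial value of the solution with velocity $\bv$ and terminal value $\phi$. Suppose that $\bv_n\rightharpoonup\bv$ in $L^2(0,t_f;V)$. The corresponding solutions $T_n$ are bounded in $L^\infty(0,t_f;L^2)$, and $\partial_tT_n$ is bounded in $L^2(0,t_f;H^{-3}(\R^d))$. So they are precompact in $C([0,t_f];H^{-1}(\R^d))$, which allows passage to the limit in $\bv_nT_n$. By uniqueness $G(\bv_n)\rightharpoonup G(\bv)$, and the convergence is strong because all norms equal one. Thus $G\circ\mathcal F\colon\Sigma\to\Sigma$ is continuous with precompact range. In infinite dimensions there is a continuous retraction $\varrho$ of the closed unit ball onto $\Sigma$ \cite{Dug}. Schauder's theorem gives a fixed point of $G\circ\mathcal F\circ\varrho$. It lies in $\Sigma$ and is the required $T_0$.

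\subsection{Example 2: Controllers with finitely many outputs}

\emph{If $\mathcal F$ takes only $N$ values $\bv_1,\dots,\bv_N$, then $\|T(t_f)\|_{-s}\ge c/N$ for some $T_0\in\Sigma$.} So \eqref{decay} forces $\log_2N$ to grow at least linearly in $t_f/\tau$. The relay has $\log_2N\le\lceil t_f/\tau\rceil$.

We use Bang's sign argument \cite{Bang}. Fix a smooth $\phi\in\Sigma$ and let $g_l=G(\bv_l)$. Choose signs $\epsilon_l$ that maximize the norm of $g=\sum_l\epsilon_lg_l$. From $\|g-2\epsilon_lg_l\|\le\|g\|$ we get $\epsilon_l(g,g_l)\ge1$ for every $l$. Take $T_0=g/\|g\|$. Whichever $\bv_l$ the controller selects, $|(T(t_f),\phi)|=|(T_0,g_l)|\ge1/N$.

\subsection{Example 3: Temperatures concentrated at the wall}

\emph{Let $\Omega$ be a bounded Lipschitz domain, $1/2<s\le1$ and $L>0$. There are $T_n\in L^2_0$ such that}
\[
\|T_n(t_f)\|_{(H^s)'}\big/\|T_n\|_{(H^s)'}\to1
\]
\emph{uniformly over all no-slip controls with $|\nabla\bv|\le L$.} Hence no law with bounded strain satisfies \eqref{goal} in the customary norm of $(H^1(\Omega))'$.

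Indeed, take $0\ne g\in L^2(\Gamma)$ with $\int_\Gamma g=0$. By the trace theorem, $\ell(\phi)=\int_\Gamma g\phi$ defines a nonzero element of $(H^s(\Omega))'$. It annihilates constants, so it is the limit of some $T_n\in L^2_0$. Each flow in question fixes $\Gamma$ pointwise and therefore fixes $\ell$. It acts on $(H^s)'$ with norm at most $Ce^{Lt_f}$. Thus $\|T_n(t_f)-\ell\|_{(H^s)'}\le Ce^{Lt_f}\|T_n-\ell\|_{(H^s)'}\to0$.

\section{Conclusions}

With sampling and a suitable fractional mix-norm, instantaneous control stabilizes every mean-zero temperature at an exponential rate independent of the diffusivity. One bit per step is enough, and for fixed bounded data the cost has the optimal order $|\log\kappa|$. The gain comes from a second order effect, which a law that vanishes at critical points cannot use there. Several questions remain. We have not optimized the number of fields or the constants, and our fields contain eddies of all sizes near the wall, so they are only Lipschitz up to the boundary. The range $s_0<s\le1/2$ is not settled in domains with walls. It is also open whether the continuous law \eqref{HLW} mixes typical data, as opposed to all data.

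\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent\textbf{Proof of Theorem \ref{saddle}.}

We first prove an inequality for the multiplier $\sL=\log\Lambda$ and then perturb from $s=0$. The functional $(f,\sL f)$ was used by L\'eger \cite{Leger} to bound mixing rates. The passage to small $s$ is analogous to the expansion of the moment Lyapunov function in \cite{BFP}. The favorable sign of isotropically averaged second variations in the whole space is known from the Kraichnan model \cite{CDG,CM}. Our task is to localize it, with a main term that dominates the errors at every distance from the wall.

\begin{proof}
Let $O_r=\{|x|<r\}$. For a real vector field $\mathbf y$, with $Y=\mathbf y\cdot\nabla$, and a real Schwartz function $f$, put $q_{\mathbf y}(f)=(Yf,[\sL,Y]f)$. If $\nabla\cdot\mathbf y=0$, then
\begin{align}
q_{\mathbf y}(f)=(Yf,\sL Yf)+(Y^2f,\sL f).\label{qdef}
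\end{align}
Away from the diagonal, $\sL$ has the kernel $-c_d|x-y|^{-d}$. For an open set $O$ let
\[
N_O(f)=\sup\{(f,\nabla\cdot\mathbf u)\colon\mathbf u\in C_c^\infty(O)^d,\ \|\nabla\mathbf u\|\le1\}.
\]
In Steps 1--4, the constants $C,c$ do not depend on the parameters $M$ and $\lambda$ introduced below.

\medskip
\noindent\emph{Step 1: A bound for smooth fields.} There is an integer $n_0$ such that
\begin{align}
|q_{\mathbf y}(f)|\le C\|\mathbf y\|_{C^{n_0}}^2\|f\|^2,\qquad\mathbf y\in C_c^\infty(O_1)^d.\label{qbound}
\end{align}
Write $\sL=\sL_1+\sL_2$, where $\sL_1$ has the symbol $\frac12\log(1+|k|^2)$. The gradient of this symbol has order $-1$. By the pseudodifferential calculus \cite{Taylor}, the commutator of $\sL_1$ with a test function has order $-1$, so $H=[\sL_1,Y]$ has order zero. With $g=\nabla\cdot\mathbf y$ we have $Y^*=-Y-g$ and $H^*=H+[\sL_1,g]$. Hence
\[
2(Yf,Hf)=\big(f,([H,Y]-gH+[\sL_1,g]Y)f\big).
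\]
All three operators on the right have order zero, with norms controlled by finitely many derivatives of $\mathbf y$.

The symbol of $\sL_2$ is $O(|k|^{-2})$ at infinity and has a logarithmic singularity at zero. The contribution of $\sL_2$ is $(Yf,\sL_2Yf)-(f,Y^*Y\sL_2f)$. For the first term we use $\|Yf\|_{H^{-1}}+\sup_{|k|\le1}|\widehat{Yf}|\le C\|\mathbf y\|_{C^1}\|f\|$. For the second we use that $\nabla\sL_2$ and $\nabla^2\sL_2$ are bounded on $L^2$. This proves \eqref{qbound}.

\medskip
\noindent\emph{Step 2: Oscillating fields in a ball.} We claim that for every $M\ge1$ there are finitely many divergence free fields $\bw_l\in C_c^\infty(O_1)^d$ such that
\begin{align}
&\sum_l\|\bw_l\|_{L^\infty}^2+\Big\|\sum_l\bw_l\otimes\bw_l\Big\|_{C^1}\le C,\label{size}\\
&\sum_lq_{\bw_l}(f)\ge M\,N_{O_{1/2}}(f)^2-C\|f\|^2.\label{local}
\end{align}

Fix $\chi\in C_c^\infty(O_1)$ with $\chi=1$ on $O_{1/2}$, and a radial probability density $\rho\in C_c^\infty(O_1)$. For $\lambda\ge1$, $\xi\in O_1$ and indices $p<p'$, define the complex divergence free field
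\[
\bw=(\partial_p\varphi)\,e_{p'}-(\partial_{p'}\varphi)\,e_p,\qquad\varphi=\lambda^{-1}\chi\,e^{i\lambda\xi\cdot x}.
\]
Then $\bw=e^{i\lambda\xi\cdot x}(i\mathbf y+\mathbf z)$, where
\[
\mathbf y=\chi\,(\xi_pe_{p'}-\xi_{p'}e_p),\qquad\mathbf z=\lambda^{-1}\big((\partial_p\chi)e_{p'}-(\partial_{p'}\chi)e_p\big)
\]
are real and bounded in every $C^n$, uniformly in $\lambda$ and $\xi$. Let $X=(i\mathbf y+\mathbf z)\cdot\nabla$. With the unitary Fourier transform,
\begin{align}
q_{\operatorname{Re}\bw}(f)+q_{\operatorname{Im}\bw}(f)&=\operatorname{Re}\int\overline{\bw\cdot\nabla f}\;[\sL,\bw\cdot\nabla]f\,dx\nonumber\\
&=\int\log\frac{|k+\lambda\xi|}{|k|}\,|\widehat{Xf}(k)|^2\,dk+q_{\mathbf y}(f)+q_{\mathbf z}(f).\label{shift}
\end{align}
The last two terms are bounded by $C\|f\|^2$, by \eqref{qbound}.

Put $\mathbf g=\chi\nabla f$ and $\zeta=k/\lambda$, and write $(a\wedge b)_{pp'}=a_pb_{p'}-a_{p'}b_p$. Since $\mathbf z\cdot\nabla f=\lambda^{-1}(\partial_pg_{p'}-\partial_{p'}g_p)$, we have $\widehat{Xf}=i((\xi+\zeta)\wedge\widehat{\mathbf g})_{pp'}$. Sum the first term on the right of \eqref{shift} over $p<p'$ and integrate against $\rho(\xi)\,d\xi$. The integrand in $k$ becomes
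\begin{align}
\int\rho(\xi)\log\frac{|\zeta+\xi|}{|\zeta|}\,|(\zeta+\xi)\wedge\widehat{\mathbf g}|^2\,d\xi=\alpha(|\zeta|)\,|\widehat{\mathbf g}_\parallel|^2+\beta(|\zeta|)\,|\widehat{\mathbf g}_\perp|^2,\label{alphabeta}
\end{align}
where the components are taken parallel and perpendicular to $k$. The form is diagonal because it is invariant under the orthogonal maps that fix $\zeta$. The functions $\alpha$ and $\beta$ are continuous on $(0,\infty)$, are independent of $\lambda$, and tend to $+\infty$ at zero.

Writing $\xi=(\xi_1,\xi')$, we have
\[
\alpha(t)=\int\rho(\xi)\big(\log|te_1+\xi|-\log t\big)\,|\xi'|^2\,d\xi .
\]
On functions of $(\xi_1,|\xi'|)$, the measure $|\xi'|^2d\xi$ is a constant multiple of Lebesgue measure on $\R^{d+2}$. In that space $\Delta\log|\xi|=d|\xi|^{-2}>0$. The mean value inequality gives $\alpha(t)>0$, and Taylor's formula shows that $t^2\alpha(t)$ has a positive limit as $t\to\infty$. For large $t$ we also have
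\[
\beta(t)=\int\rho(\xi)\big(\xi_1/t+O(t^{-2})\big)\big(t^2+O(t)\big)\,d\xi=O(1),
\]
because $\rho$ is even. Hence $\beta+C_1\ge1$ on $(0,\infty)$ for some $C_1>0$.

Given $M$, choose $t_M>0$ with $\alpha,\beta\ge2M$ on $(0,t_M]$. On $[t_M,\infty)$, both $\alpha(t)$ and $\beta(t)+C_1$ are at least $c_Mt^{-2}$ for some $c_M>0$. Fix $\lambda$ with $c_M\lambda^2\ge2M$. Then
\[
\min\{\alpha(|k|/\lambda),\ \beta(|k|/\lambda)+C_1\}\ge\frac{2M}{1+|k|^2},\qquad k\ne0 .
\]
So the integral of \eqref{alphabeta} over $k$ is at least $2M\|\mathbf g\|_{H^{-1}(\R^d)}^2-C_1\|\widehat{\mathbf g}_\perp\|^2$. From $\mathbf g=\nabla(\chi f)-f\nabla\chi$ we get $\|\widehat{\mathbf g}_\perp\|\le C\|f\|$. Since $\mathbf g=\nabla f$ on $O_{1/2}$, Poincar\'e's inequality gives $N_{O_{1/2}}(f)^2\le2\|\mathbf g\|_{H^{-1}}^2$. This proves \eqref{local} with an integral over $\xi$ in place of a finite sum.

For the fixed $\lambda$, \eqref{qbound} and polarization in $\mathbf y$ show that the left side of \eqref{shift} depends continuously on $\xi$ in the norm of quadratic forms on $L^2$. We may therefore replace $\rho\,d\xi$ by a finitely supported probability measure, with an error at most $\|f\|^2$. Let the $\bw_l$ be the resulting fields $\operatorname{Re}\bw$ and $\operatorname{Im}\bw$, multiplied by the square roots of the weights. Then \eqref{local} holds. So does \eqref{size}, because $|\bw|\le C$ and
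\[
\operatorname{Re}\bw\otimes\operatorname{Re}\bw+\operatorname{Im}\bw\otimes\operatorname{Im}\bw=\mathbf y\otimes\mathbf y+\mathbf z\otimes\mathbf z .
\]

\medskip
\noindent\emph{Step 3: Localizing the error.} Use a smooth cutoff to write $f=f_1+f_2$, with $f_1=f$ on $O_2$, $\operatorname{supp}f_1\subset O_3$ and $|f_1|,|f_2|\le|f|$. By \eqref{qdef},
\[
\sum_lq_{\bw_l}(f)=\sum_lq_{\bw_l}(f_1)+\Big(f,\ \nabla\cdot\Big(\sum_l\bw_l\otimes\bw_l\,\nabla\sL f_2\Big)\Big).
\]
For $x\in O_1$, the first and second derivatives of $\sL f_2$ are bounded by $C\int_{|y-x|\ge1}|f(y)||x-y|^{-d-1}dy\le C\sM f(x)$. Using \eqref{size}, and \eqref{local} for $f_1$, we obtain
\begin{align}
\sum_lq_{\bw_l}(f)\ge M\,N_{O_{1/2}}(f)^2-C\int_{O_3}(\sM f)^2\,dx.\label{local2}
\end{align}

\medskip
\noindent\emph{Step 4: Filling the domain.} By Vitali's covering lemma there are balls $O^i$, with centers $x_i\in\Omega$ and radii $r_i=\delta(x_i)/10$, such that the concentric balls $\frac1{20}O^i$ are disjoint and the balls $\frac14O^i$ cover $\Omega$. If $3O^i$ and $3O^{i'}$ meet, their radii are comparable. Thus each $3O^i$ meets a bounded number of the others. We can therefore split the indices into at most $C(d)$ classes $\mathcal I$, in each of which the balls $3O^i$ are disjoint. Define
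\[
\bw_l^i(x)=r_i\,\bw_l\Big(\frac{x-x_i}{r_i}\Big),\qquad\bb_{\mathcal I,l}=\sum_{i\in\mathcal I}\bw_l^i .
\]
These are finitely many divergence free fields in $\mathcal W$. A dilation changes $\sL$ by a constant, which does not affect commutators. So \eqref{local2} rescales to
\begin{align}
\sum_lq_{\bw_l^i}(f)\ge M\,N_{\frac12O^i}(f)^2-C\int_{3O^i}(\sM f)^2\,dx.\label{local3}
\end{align}

The series $\sum_{i\in\mathcal I}\bw_l^i\cdot\nabla f$ converges in $H^1$ with supports in $\overline\Omega$, and $\sum_{i\in\mathcal I}(\bw_l^i\cdot\nabla)^2f$ converges in $L^2$. Hence \eqref{qdef} gives
\[
q_{\bb_{\mathcal I,l}}(f)=\sum_{i\in\mathcal I}q_{\bw_l^i}(f)+\sum_{i\ne i'\in\mathcal I}\big(\bw_l^i\cdot\nabla f,\ \sL(\bw_l^{i'}\cdot\nabla f)\big).
\]
In the second sum, $|x-y|\ge2r_i+2r_{i'}$ for $x\in O^i$ and $y\in O^{i'}$. Moving both derivatives onto the kernel of $\sL$, we bound the sum over $i'$ in absolute value by
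\[
C\|\bw_l\|_{L^\infty}^2\sum_{i'\ne i}\int_{O^i}\int_{O^{i'}}\frac{r_ir_{i'}|f(x)||f(y)|}{|x-y|^{d+2}}\,dy\,dx\le C\|\bw_l\|_{L^\infty}^2\int_{O^i}|f|\,\sM f\,dx .
\]
Here we used $r_{i'}\le|x-y|$ and the disjointness of the balls. Sum over $i$, $\mathcal I$ and $l$. By \eqref{size}, \eqref{local3}, bounded overlap and the maximal inequality,
\begin{align}
\sum_{\mathcal I,l}q_{\bb_{\mathcal I,l}}(f)\ge M\sum_iN_{\frac12O^i}(f)^2-C\|f\|^2.\label{global}
\end{align}

Let $P$ be the orthogonal projection of $L^2(\R^d)$ onto $L^2_0$. On a bounded connected Lipschitz domain we have Ne\v cas' inequality $\|Pf\|\le CN_\Omega(f)$ \cite{Temam}, and Hardy's inequality $\|\mathbf u/\delta\|\le C\|\nabla\mathbf u\|$ on $H^1_0(\Omega)$ \cite{Gris}. Take a partition of unity $\varphi_i\in C_c^\infty(\frac12O^i)$ on $\Omega$ with $|\nabla\varphi_i|\le C/r_i$. For $\mathbf u\in C_c^\infty(\Omega)^d$,
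\[
(f,\nabla\cdot\mathbf u)\le\sum_iN_{\frac12O^i}(f)\,\|\nabla(\varphi_i\mathbf u)\|\le C\Big(\sum_iN_{\frac12O^i}(f)^2\Big)^{1/2}\big(\|\nabla\mathbf u\|+\|\mathbf u/\delta\|\big).
\]
So the right side of \eqref{global} is at least $cM\|Pf\|^2-C\|f\|^2$. Now fix $M$ with $cM\ge8C$. Multiply all the fields $\bb_{\mathcal I,l}$ by a common factor so that they become stirring fields, and label them $\bb_1,\dots,\bb_m$. For some $c_0>0$ we then have
\begin{align}
\sum_{j=1}^mq_{\bb_j}(f)\ge c_0\big(8\|Pf\|^2-\|f\|^2\big).\label{logineq}
\end{align}

\medskip
\noindent\emph{Step 5: From the logarithm to small $s$.} The constants in this step may depend on the fields, but not on $s$. Let $f$ be real with $\widehat f\in C_c^\infty(\R^d\setminus\{0\})$. For $u=\Lambda^zf$ and $|z'|\le s_1$, integration by parts and \eqref{calderon} give
\[
Q_{jj}(z';u)=2(B_ju,\Lambda^{-2z'}B_ju)+2(B_j^2u,\Lambda^{-2z'}u).
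\]
This expression is holomorphic in $(z,z')$ and vanishes identically for $z'=0$. Hence $F(z)=\sum_jQ_{jj}(z;\Lambda^zf)$ satisfies $F(0)=0$ and $F'(0)=-4\sum_jq_{\bb_j}(f)$. By \eqref{complex}, $|F(z)|\le C\|f\|^2$ for $|z|\le s_1$. Cauchy's estimates and \eqref{logineq} give, for $0<s\le s_1/2$,
\begin{align}
\sum_jQ_{jj}(s;\Lambda^sf)\le-4c_0s\big(8\|Pf\|^2-\|f\|^2\big)+Cs^2\|f\|^2.\label{smalls}
\end{align}
By \eqref{complex} and density, \eqref{smalls} also holds for $f=\Lambda^{-s}T$ with $T\in L^2_0$. In that case its left side is $\sum_jE_{jj}(T)$, and $\|f\|^2=E(T)$.

It remains to bound $\|Pf\|$ from below. Multiplication by the indicator of a bounded Lipschitz domain is bounded on $H^\sigma(\R^d)$ for $0\le\sigma<1/2$ \cite{Gris}. By Sobolev embedding, multiplication by a test function maps $\dot H^{1/4}$ into $H^{1/4}$. It follows that $P$ is bounded on $\dot H^{1/4}(\R^d)$, and then, by duality and interpolation, uniformly on $\dot H^\sigma(\R^d)$ for $|\sigma|\le1/4$. Thus, for $\widehat{f_1},\widehat{f_2}\in C_c^\infty(\R^d\setminus\{0\})$, the entire function $z\mapsto(P\Lambda^zf_1,\Lambda^{-z}f_2)$ is bounded by $C\|f_1\|\|f_2\|$ on $|z|\le1/4$. The Schwarz lemma yields
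\[
\|\Lambda^{-s}P\Lambda^s-P\|_{L^2\to L^2}\le Cs .
\]
For $f=\Lambda^{-s}T$ we have $\Lambda^{-s}P\Lambda^sf=f$, so $\|Pf\|\ge\frac12\|f\|$ when $s$ is small. Then \eqref{smalls} gives $\sum_jE_{jj}(T)\le(-4c_0s+Cs^2)E(T)$. This proves \eqref{trace} for a sufficiently small $s_0$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{torus}.}

\begin{proof}
For smooth fields, $E_\bj$ is the quadratic form of an iterated commutator of $\Lambda^{-2s}$ with the $B_j$. This is a pseudodifferential operator of order $-2s$, so \eqref{bdd} holds.

Let $\rho$ be as in Step 2 above. For $n\in\mathbb Z^d$ and $p<p'$, take the real and imaginary parts of
\[
\rho(n/\lambda)^{1/2}e^{in\cdot x}(n_pe_{p'}-n_{p'}e_p).
\]
Only finitely many of these fields are nonzero. For smooth $T$ we have $E_{jj}(T)=2(B_jT,\Lambda^{-2s}B_jT)+2(B_j^2T,\Lambda^{-2s}T)$, and therefore
\[
\sum_jE_{jj}(T)=2\sum_{k\ne0}|\widehat T_k|^2\sum_{n\ne-k}\rho(n/\lambda)\,|n\wedge k|^2\big(|k+n|^{-2s}-|k|^{-2s}\big).
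\]
Put $\zeta=k/\lambda$ and symmetrize in $n$. The coefficient of $|k|^{-2s}|\widehat T_k|^2$ is
\begin{align}
2\lambda^{d+4}\frac{|\zeta|^2}{1+|\zeta|^2}\cdot\lambda^{-d}\sum_{\xi\in\lambda^{-1}\mathbb Z^d}g_\zeta(\xi),\label{coefficient}
\end{align}
where $g_\zeta(\pm\zeta)=0$ and otherwise
\[
g_\zeta(\xi)=(1+|\zeta|^2)\,\rho(\xi)\,\frac{|\xi\wedge\zeta|^2}{|\zeta|^2}\Big(\frac{|\zeta|^{2s}}{2|\zeta+\xi|^{2s}}+\frac{|\zeta|^{2s}}{2|\zeta-\xi|^{2s}}-1\Big).
\]

For $|\zeta|\ge2$, the functions $g_\zeta$ are uniformly bounded in $C^1$ by Taylor's formula. For $|\zeta|\le2$ they are uniformly bounded, because $|\xi\wedge\zeta|/|\zeta|\le\min\{1,|\zeta\pm\xi|\}$ on $O_1$ and $s\le1$. They are also uniformly Lipschitz outside balls of any fixed radius around $\pm\zeta$. Hence the Riemann sum in \eqref{coefficient} converges to $\int g_\zeta\,d\xi$ as $\lambda\to\infty$, uniformly in $\zeta\ne0$.

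We evaluate this integral in $\R^{d+2}$, as in Step 2. There $\Delta|\xi|^{-2s}=-2s(d-2s)|\xi|^{-2s-2}<0$. So $\int g_\zeta\,d\xi$ is a negative continuous function of $|\zeta|$. It has a negative limit at zero by dominated convergence, and a negative limit at infinity by Taylor's formula. Thus the Riemann sum is at most $-c$ for all $\zeta\ne0$, once $\lambda$ is fixed large enough. Since $|\zeta|\ge1/\lambda$, the coefficient \eqref{coefficient} is bounded above by a negative constant independent of $k$. Normalizing the fields and using density proves \eqref{trace}.
\end{proof}

\end{document}
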